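\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\obs{\mathrm{obs}}
\def\unadj{\mathrm{unadj}}
\def\eff{\mathrm{eff}}
\def\cov{\operatorname{cov}}
\def\var{\operatorname{var}}
\def\tr{\operatorname{tr}}
\def\pr{\operatorname{pr}}
\def\RR{\mathbb R}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cP{\mathcal P}
\def\cK{\mathcal K}
\def\cU{\mathcal U}
\def\e{\varepsilon}

\title{\bf Asymptotically optimal covariate adjustment and confidence intervals in randomized block $2^K$ factorial experiments with arbitrary block sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate adjustment in randomized block factorial experiments currently requires a choice between pooling the blocks and fitting each block separately. We determine the best precision that any method can attain when all potential outcomes are fixed and the blocks have arbitrary sizes. We assume fixed numbers of factors and covariates, propensity scores bounded away from zero, bounded fourth moments of the outcomes, and convergence of the empirical distribution of the blocks. First, we derive a matrix lower bound, in the local asymptotic minimax sense, for all estimators of the factorial effects. Second, we construct one exactly unbiased estimator that attains the bound for every mixture of small and large blocks. It splits the large blocks and adjusts for covariate imbalances weighted by the outcomes of other units in the same block. Third, although the variance of this estimator is not identifiable, we find the smallest local worst-case asymptotic length of a valid confidence interval for any factorial contrast, and construct an interval that attains it. An example with block-specific slopes shows that the gain in variance over pooled adjustment can be an arbitrarily large factor.
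\end{abstract}

\section{Introduction}

Blocking and factorial treatment structures have been used together since \citet{Fisher1935} and \citet{Yates1937}. Blocking removes the variation between blocks, and covariate adjustment is meant to remove what can be predicted within them. Under randomization-based inference, both steps are justified by the treatment assignment alone, with the potential outcomes held fixed \citep{Lin2013,LiuYang2020}.

\citet{LRY} developed this approach for randomized block $2^K$ factorial experiments. They proved a joint central limit theorem (CLT) and proposed four adjusted estimators. Three use coefficients common to all blocks. The fourth fits every block separately and is the most efficient of the four, but it requires a bounded number of large blocks. Their paper leaves two questions open. How should one pool and adjust when small and large blocks occur together? And how does the sharp variance bound of \citet{AGL} extend to these experiments? Answering them requires a benchmark that does not refer to a particular family of regressions.

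The known benchmarks concern other problems. The efficiency bounds of \citet{Hahn1998}, \citet{Armstrong2022} and \citet{Bai2023} assume independently sampled units, so that a block has no features of its own beyond the covariates. \citet{ParkKang2021} and \citet{Alene2025} improve precision by using the dependence within randomly sampled clusters or centers; the latter show that estimated center effects can cause bias when centers are small. For finite populations, \citet{Sudijono2026} and \citet{Hull2026} study the worst case over all binary or bounded outcomes, which does not describe what can be learned about the population at hand. Variance bounds have been studied for multiple treatments \citep{Gao2024}, for two treatments given the marginal distributions in each block \citep{Yu2024}, and within classes of quadratic estimators for fine blocks \citep{Fogarty2018,Bai2026}.

Our first contribution is an efficiency bound for fixed populations with arbitrary block sizes. As in compound decision theory \citep{Robbins1951}, the relevant parameter is an empirical distribution, here the distribution of whole blocks. When it converges, and under positivity and a fourth moment condition, we obtain a matrix $V^*$ that bounds the local asymptotic minimax risk of every estimator.

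Our second contribution is a single estimator that attains $V^*$ under the same conditions. It needs no outcome model or smoothness, is exactly unbiased, and allows unequal propensity scores and a single unit per treatment combination. \citet{LRY} suggested merging small blocks into large ones. We find that merging can lose an arbitrarily large factor in variance, whereas splitting large blocks into pieces of growing size loses nothing to first order.

Our third contribution is the corresponding result for inference. We characterize the largest efficient variance compatible with the distribution of the observed blocks. We show that it determines the local minimax length of valid confidence intervals for a factorial contrast, and we attain that length.

Several ingredients are borrowed. Projection on statistics with known mean zero is standard in missing data theory \citep{RRZ1994}, and averaging the design risk over random populations goes back at least to \citet{GJ1965}. \citet{Spiess2018} showed, for two treatments and finitely many outcome values, that unbiased estimators under complete randomization are leave-two-out adjustments; our Lemma~\ref{lem:rep} is a multi-arm version. Sample splitting that preserves exact unbiasedness appears in \citet{AM2013}, \citet{WuGB2018} and \citet{Lu2025}.

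Section 2 sets up the framework. Sections 3, 4 and 5 give the bound, the estimator and the confidence interval. Section 6 works out two examples, and Section 7 discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Framework and notation}

\subsection{Potential outcomes and the unadjusted estimator}

There are $n$ units in $M$ blocks and $Q=2^K$ treatment combinations. Block $m$ has $n_{[m]}$ units, of which $n_{[m]q}\ge1$ receive combination $q$. The assignment is uniform given these counts and independent across blocks. Put $\pi_{[m]}=n_{[m]}/n$ and $e_{[m]q}=n_{[m]q}/n_{[m]}$. Unit $i$ has fixed covariates $X_i\in\RR^p$ and fixed potential outcomes $Y_i=(Y_i(1),\dots,Y_i(Q))^\T$. We observe $O_i=(Z_i,X_i,Y_i^\obs)$, where $Z_i$ is the assigned combination and $Y_i^\obs=Y_i(Z_i)$. Both $K$ and $p$ are fixed.

Let $F=Q-1$. Let $D$ be the $F\times Q$ matrix whose rows are the $\pm1$ generating vectors of the factorial effects, divided by $2^{K-1}$. Its columns $D_q$ sum to zero. The vector of average factorial effects and its unadjusted estimator are
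\[
\tau=\frac1n\sum_{i=1}^nDY_i,\qquad
\widehat\tau_\unadj=\frac1n\sum_{m=1}^MT_{[m]},\qquad
T_{[m]}=\sum_{i\in[m]}\frac{D_{Z_i}Y_i^\obs}{e_{[m]Z_i}}.
\]
For a generic block we drop the subscript $[m]$ and write $N$ for its size. Its estimation error is
\[
\xi=T-\sum_iDY_i=\sum_iB_{Z_i}Y_i,\qquad
B_z=D\operatorname{diag}\{I(z=q)/e_q-1:q=1,\dots,Q\}.
\]
For a $Q\times Q$ covariance matrix $\Sigma$, define
\[
\Omega(e,\Sigma)=\sum_ze_zB_z\Sigma B_z^\T=\sum_q\frac{\Sigma_{qq}}{e_q}D_qD_q^\T-D\Sigma D^\T .
\]
Matrix inequalities refer to the positive semidefinite order, in which $\Omega(e,\cdot)$ is increasing. We write $x^{\otimes2}=xx^\T$ and $\nu f=\int f\,d\nu$. The bounded Lipschitz distance, which metrizes weak convergence, is denoted by $\beta$.

\subsection{The distribution of the blocks}

Up to the labels of its units, a block is a triple $\kappa=(N,e,\nu)$ consisting of its size, its propensity scores and the empirical distribution of its $(X_i,Y_i)$. To describe limits of growing blocks, we also allow $N=\infty$ with an arbitrary distribution $\nu$. Fix $\underline e>0$. Let $\cK$ be the Polish space of these triples with $\min_qe_q\ge\underline e/4$, under the metric $|1/N-1/N'|+\|e-e'\|+\beta(\nu,\nu')$. The population is summarized by
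\[
\Lambda_n=\sum_{m=1}^M\pi_{[m]}\delta_{\kappa_{[m]}} .
\]
The covariance formula of \citet[Proposition 1]{LRY} then reads $n\cov(\widehat\tau_\unadj)=V_0(\Lambda_n)$, where
\[
V_0(\Lambda)=\int(1-1/N)^{-1}\,\Omega(e,\cov_\nu Y)\,d\Lambda .
\]

\begin{condition}\label{c1}
For all $m$ and $q$, $e_{[m]q}\ge\underline e$. Moreover, $n^{-1}\sum_i\sum_qY_i(q)^4\le C_0$ for a constant $C_0>0$.
\end{condition}

\begin{condition}\label{c2}
$\Lambda_n$ converges weakly to a distribution $\Lambda$ on $\cK$.
\end{condition}

Let $\cP_n$ be the class of experiments with $n$ units that satisfy Condition~\ref{c1}. Condition~\ref{c2} replaces the usual assumption that weighted moments converge, and it places no restriction on how small or large the blocks are. If Condition~\ref{c1} holds and the empirical distributions of the covariates are tight, every subsequence has a further subsequence that satisfies Condition~\ref{c2}.

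\section{Efficiency bound}

Fix a finite $N$ with $w_N=\Lambda(\text{size}=N)>0$. Let $E_N$ denote expectation when we draw a block from $\Lambda$ given size $N$, list its units in random order, and randomize it. Call a bounded Borel function of $(O_1,\dots,O_N)$ a \emph{null statistic} if its randomization mean is zero for every allocation, all covariates and all potential outcomes. Let $\Pi_N$ be the projection in $L^2(E_N)$ on the closure of the null statistics, applied to each coordinate. Define
\begin{equation}\label{eq:V}
V^*(\Lambda)=\sum_{N<\infty}\frac{w_N}{N}E_N(\xi-\Pi_N\xi)^{\otimes2}
+\int_{N=\infty}\Omega\{e,E_\nu\cov_\nu(Y\mid X)\}\,d\Lambda .
\end{equation}
The second term corresponds to knowing the regression function of each large block. A small block does not reveal its regression function, and the first term measures what can be recovered nevertheless.

Let $\cU_n(\delta)$ consist of the experiments in $\cP_n$ that have the same blocks, allocations and covariates as the actual one, and whose block distribution $\Lambda_n'$ satisfies $\beta(\Lambda_n',\Lambda)\le\delta$. A \emph{loss} is a continuous symmetric function $\ell:\RR^F\to[0,\infty)$ with convex sublevel sets.

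\begin{theorem}\label{t1}
Under Conditions~\ref{c1} and \ref{c2}, for every sequence of possibly randomized estimators $\widehat\tau$, every loss $\ell$ and every $\delta>0$,
\[
\liminf_{n\to\infty}\ \sup_{\cU_n(\delta)}E\,\ell\{\sqrt n(\widehat\tau-\tau)\}\ \ge\ E\,\ell\{\cN(0,V^*(\Lambda))\}.
\]
\end{theorem}

On the left, $\tau$ is the effect in the population being considered, and the expectation is over the randomization only. The estimators may be biased or nonlinear, and may even depend on $\Lambda$. The losses $\ell(x)=(c^\T x)^2$ show that one matrix bounds the mean squared error of all contrasts. Some supremum is unavoidable, because a constant estimator has zero risk at one population.

\section{Covariate adjustment}

\subsection{Swap statistics}

Linear adjustment projects $\widehat\tau_\unadj$ on the covariate imbalances. We enlarge this set of regressors. Let $\mathcal A$ be the set of monomials in $\tanh x_1,\dots,\tanh x_p$, including $1$. Let $\mathcal G$ be the set of functions $I(z=q)a(x)(\tanh y)^k$ with $a\in\mathcal A$ and $k\ge0$. In a block of size $N$, put $P_{-ij}=N^{-1}\sum_{k\ne i,j}\delta_{O_k}$. A \emph{swap statistic} is
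\begin{multline}\label{eq:swap}
h=\frac{I(N\ge N_1)}{N}\sum_{i\ne j}\{I(Z_i=q,Z_j=q')-I(Z_i=q',Z_j=q)\}\\
\times a(X_i)a'(X_j)\prod_{l=1}^dP_{-ij}g_l ,
\end{multline}
where $N_1\ge1$, $d\ge0$, $q\neq q'$, $a,a'\in\mathcal A$ and $g_l\in\mathcal G$. Exchanging $Z_i$ and $Z_j$ preserves both the design and $P_{-ij}$. Hence $h$ has mean zero in every block. Also $|h|\le N$.

When $d=0$ and $a'=1$, the statistic is a multiple of the imbalance of $a(X)$ between two arms. When $d\ge1$, the imbalance is weighted by the data of the other units. A coefficient common to all blocks can therefore produce a different slope in each block.

\begin{prop}\label{p1}
Under Conditions~\ref{c1} and \ref{c2}, for every $\e>0$ there is a fixed finite linear combination $h$ of swap statistics, with coefficients in $\RR^F$, such that
\[
\lim_{n\to\infty}n\cov\Big(\widehat\tau_\unadj-\frac1n\sum_mh_{[m]}\Big)\le V^*(\Lambda)+\e I .
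\]
\end{prop}

\subsection{One estimator for small and large blocks}

Fix an enumeration of the swap statistics and let $r=\lceil n^{1/11}\rceil$.

\begin{enumerate}
\item \emph{Split.} Let $J_m=\max\{1,\lfloor\min_qn_{[m]q}/r\rfloor\}$. Divide each arm of block $m$ uniformly at random into $J_m$ parts, with prescribed sizes that differ by at most one. The $j$th parts of all arms form the $j$th \emph{piece}. Small blocks stay intact.
\item \emph{Fit.} Treat each piece $s$ as a block of size $n_s$. Compute its total $T_s$ and the vector $H_s$ of its first $r$ swap statistics. Give it a fold $k(s)\in\{1,2\}$ by an independent fair coin. For $k=1,2$, put
\[
\widehat A_k=\frac2n\sum_{k(s)=k}H_sH_s^\T,\qquad
\widehat U_k=\frac2n\sum_{k(s)=k}H_sT_s^\T,\qquad
\widehat\Gamma_k=(\widehat A_k+I/r)^{-1}\widehat U_k .
\]
\item \emph{Adjust.} Set
\[
\widehat\tau_\eff=\frac1n\sum_s\big(T_s-\widehat\Gamma_{3-k(s)}^\T H_s\big).
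\]
\end{enumerate}

\begin{theorem}\label{t2}
(a) $E\widehat\tau_\eff=\tau$ for every $n$ and every population.

(b) Uniformly over $\cP_n$, $n\cov(\widehat\tau_\eff)\le n\cov(\widehat\tau_\unadj)+o(1)I$. There are uniformly bounded matrices $V_n$, determined by the population and the pieces, such that the $\beta$-distance between $\cN(0,V_n)$ and the law of $\sqrt n(\widehat\tau_\eff-\tau)$ given the pieces tends to zero uniformly.

(c) Under Conditions~\ref{c1} and \ref{c2}, $V_n\le V^*(\Lambda)+o_p(1)I$ and $n\cov(\widehat\tau_\eff)\le V^*(\Lambda)+o(1)I$. For every loss $\ell$ of at most quadratic growth,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\cU_n(\delta)}E\,\ell\{\sqrt n(\widehat\tau_\eff-\tau)\}=E\,\ell\{\cN(0,V^*(\Lambda))\}.
\]
\end{theorem}

Theorems~\ref{t1} and \ref{t2} show that $V^*$ is the exact efficiency bound. The same estimator is optimal for all $\Lambda$, all contrasts and all these losses.

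\section{Sharp variance bound and confidence intervals}

The matrix $V^*$ involves the joint distribution of the potential outcomes, so we must specify what the data reveal. For a finite block, let $P$ be the random empirical distribution of its $O_i$. For an infinite block, let $P$ be the law of $(Z,X,Y(Z))$, where $Z\sim e$ is independent of $(X,Y)\sim\nu$. Let $\cO\Lambda$ be the law of $(1/N,P)$ when the block is drawn from $\Lambda$. Write $\Lambda'\sim\Lambda$ if $\cO\Lambda'=\cO\Lambda$.

The block effect $\sum_iDY_i$ is orthogonal to every null statistic, so $\Pi_N\xi=\Pi_NT$. With $\mu_q(P,x)=E_P(Y^\obs\mid Z=q,X=x)$, we obtain
\begin{equation}\label{eq:gain}
V_0(\Lambda)-V^*(\Lambda)=\sum_{N<\infty}\frac{w_N}NE_N(\Pi_NT)^{\otimes2}
+\int_{N=\infty}\Omega\{e,\cov_\nu\mu(P,X)\}\,d\Lambda .
\end{equation}
The right side depends only on $\cO\Lambda$. Thus the gain from optimal adjustment is identifiable. For a fixed $c\in\RR^F$, define
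\[
\bar\sigma^2(\Lambda)=\sup_{\Lambda'\sim\Lambda}c^\T V^*(\Lambda')c .
\]
For one large block without covariates, this is the bound of \citet{AGL} when $K=1$, and the multi-marginal transport bound of \citet{Gao2024} in general.

To construct an interval, enumerate the functions $N^{-k}\prod_{l=1}^dPg_l$, with $k,d\ge0$ and $g_l\in\mathcal G$, as $f_1,f_2,\dots$, so that $f_j$ has $d\le j$. Let $f_{js}$ be the value of $f_j$ on piece $s$. Let $\widehat v$ be the supremum of $c^\T V_0(\Lambda')c$ over distributions $\Lambda'$ on $\cK$ such that
\begin{equation}\label{eq:LP}
\begin{gathered}
\max_{j\le r}\Big|(\cO\Lambda')f_j-\sum_s\frac{n_s}nf_{js}\Big|\le n^{-1/4},\\
\int\sum_q\nu|Y(q)|^3\,d\Lambda'\le1+\frac1n\sum_s\sum_{i\in s}\frac{|Y_i^\obs|^3}{e_{sZ_i}} .
\end{gathered}
\end{equation}
This is a linear program in $\Lambda'$; we set $\widehat v=0$ if it is infeasible. Put
\[
\widehat G=\widehat\Gamma_1^\T(\widehat A_1+2I/r)\widehat\Gamma_1,\qquad
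\widehat\sigma=(\widehat v-c^\T\widehat Gc)_+^{1/2}+\frac1{\log n}.
\]
For $\alpha\in(0,1)$, let $z_\alpha$ be the $1-\alpha/2$ standard normal quantile, and let $\widehat{\mathcal I}$ be the interval $c^\T\widehat\tau_\eff\pm z_\alpha\widehat\sigma/\sqrt n$. Define $\cU_n^\obs(\delta)$ in the same way as $\cU_n(\delta)$, but with the constraint $\beta(\cO\Lambda_n',\cO\Lambda)\le\delta$.

\begin{theorem}\label{t3}
(a) $\liminf_n\inf_{\cP_n}\pr(c^\T\tau\in\widehat{\mathcal I})\ge1-\alpha$.

(b) Under Conditions~\ref{c1} and \ref{c2}, $\widehat\sigma\le\bar\sigma(\Lambda)+o_p(1)$, and
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\cU_n^\obs(\delta)}\sqrt n\,E|\widehat{\mathcal I}|=2z_\alpha\bar\sigma(\Lambda).
\]

(c) Under Conditions~\ref{c1} and \ref{c2}, let $\delta>0$, and let $\mathcal I_n$ be any intervals with $\liminf_n\inf_{\cU_n^\obs(\delta)}\pr(c^\T\tau\in\mathcal I_n)\ge1-\alpha$. Then
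\[
\liminf_{n\to\infty}\ \sup_{\cU_n^\obs(\delta)}\sqrt n\,E|\mathcal I_n|\ge2z_\alpha\bar\sigma(\Lambda).
\]
\end{theorem}

Part (a) needs neither convergence, replication within blocks, nor a positive limiting variance. Part (c) covers all intervals, whether or not they are of Wald type.

\begin{remark}
In bounded blocks, one cannot simply insert each block's empirical marginals into the two-arm bound, as in \citet{Yu2024}. Suppose every block has outcomes $(0,0,1,1)$ under both treatments and two treated units. The true scaled variance is $4/3$. The blockwise plug-in equals $5/3$ with probability $2/3$ and zero otherwise, so its average tends to $10/9$.
\end{remark}

\section{Examples}

\subsection{Many small heterogeneous blocks}

Let all blocks have size $N$ and propensity scores $e$. Let the $N\times p$ covariate matrix of each block have entries $\pm1$, with columns orthogonal to each other and to the constant vector, where $1\le p\le N-2$. Suppose that under $\Lambda$,
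\[
Y_i(q)=t_q+\gamma_0+X_i^\T\gamma+\epsilon_i .
\]
Here the $t_q$ are constants. The block intercept $\gamma_0$, the block slopes $\gamma\sim\cN(0,\omega^2I)$ and the errors $\epsilon_i\sim\cN(0,\sigma^2)$ are independent centered Gaussian variables, with $\sigma>0$. Put $\Omega_0=\sum_qD_qD_q^\T/e_q$.

\begin{prop}\label{p2}
In this example, $\bar\sigma^2(\Lambda)=c^\T V^*(\Lambda)c$ for every $c$, and
\[
V_0(\Lambda)=\Big(\sigma^2+\frac{pN\omega^2}{N-1}\Big)\Omega_0,\qquad
V^*(\Lambda)=(N-1)\Big(\frac{N-1-p}{\sigma^2}+\frac p{\sigma^2+N\omega^2}\Big)^{-1}\Omega_0 .
\]
\end{prop}

The two scalar factors are the arithmetic and harmonic means of the eigenvalues of the outcome covariance on within-block contrasts. Because the slopes average to zero, pooled coefficients tend to zero and pooled adjustment has asymptotic covariance $V_0$. The same happens if the blocks are merged at random into a fixed number of equally large groups.

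For a $2^2$ experiment with blocks of eight and one covariate, these methods have the factor $\sigma^2+8\omega^2/7$. The efficient factor is at most $7\sigma^2/6$, however large $\omega$ is. With blocks of four, so that no treatment combination is replicated, it is still at most $3\sigma^2/2$.

\subsection{Matched pairs}

Let $K=1$ and $N=2$, without covariates. All swap statistics vanish, so $V^*=V_0=E(\Delta_1-\Delta_2)^2/2$, where $\Delta_1$ and $\Delta_2$ are the treated-minus-control differences under the two assignments. These involve disjoint potential outcomes and can therefore be coupled in opposite order without changing $\cO\Lambda$. If $\psi$ is the quantile function of the observed difference $\Delta$, then
\[
\bar\sigma^2=\frac12\int_0^1\{\psi(u)-\psi(1-u)\}^2du\le2\var(\Delta).
\]
The right side is the limit of the usual paired variance estimator. Equality holds exactly when $\Delta$ is symmetric about its mean.

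\section{Discussion}

Under Conditions~\ref{c1} and \ref{c2}, we have determined the first-order limits of estimation and of interval estimation for a contrast, for any configuration of block sizes. Optimality is in the local asymptotic minimax sense, with $K$ and $p$ fixed.

The procedures are designed to prove attainability. We give no rate for the approach to $V^*$, the value of $r$ is chosen to keep the proofs short, and the program \eqref{eq:LP} is infinite-dimensional. We have not studied finite-sample performance. Choosing a short list of swap statistics from a working mixed model, and finding tractable relaxations of \eqref{eq:LP}, are natural next steps.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}

Constants $C$ do not depend on $n$ or on the experiment in $\cP_n$. Matrix norms are Frobenius norms. Write $W_i=(X_i,Y_i)$, $m_k(\Lambda)=\int\sum_q\nu|Y(q)|^kd\Lambda$ and $\bar P=E(P\mid\kappa)$. By lower semicontinuity, the limit in Condition~\ref{c2} has $m_4(\Lambda)\le C_0$. The $(X,Y(q))$-marginals of $\int\nu\,d\Lambda$, and hence $m_k(\Lambda)$, are determined by $\cO\Lambda$.

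In a finite block, the variance formula of \citet{H1951} gives
\begin{equation}\label{eq:var}
N^{-1}\cov\sum_if(Z_i,W_i)=(1-1/N)^{-1}\sum_ze_z\cov_\nu f(z,W)
\quad\text{if }\sum_ze_zf(z,\cdot)=0 .
\end{equation}
A convex function of a sum sampled without replacement has expectation no larger than under sampling with replacement \citep[Theorem 4]{H1963}. Applying this to each arm gives, for any $f$ and $k\in\{2,4\}$,
\begin{equation}\label{eq:mom}
E\Big\|\sum_i\{f(Z_i,W_i)-Ef(Z_i,W_i)\}\Big\|^k\le C\Big(\sum_i\max_z\|f(z,W_i)\|^2\Big)^{k/2}.
\end{equation}

We use three further standard facts. First, polynomials in a countable family of bounded Borel functions that separates the points of a standard Borel space are dense in $L^2$ of any finite measure. The maps $P\mapsto Pg$, $g\in\mathcal G$, separate finite measures, since moments determine measures on a cube. Second, distributions $\Lambda'$ on $\cK$ form a tight family if their mean measures $\int\nu\,d\Lambda'$ do. Third, by Anderson's lemma \citep[Lemma 8.5]{vdV}, $E\ell\{a+\cN(0,V)\}$ is minimized at $a=0$ for every loss $\ell$. In particular, $E\ell\{\cN(0,V)\}$ is increasing in $V$.

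\section{Proof of Proposition~\ref{p1}}

Let $z^{ij}$ denote the assignment $z$ with entries $i$ and $j$ exchanged.

\begin{lemma}\label{lem:rep}
Every null statistic for size $N$ has the form
\begin{equation}\label{eq:rep}
h(z,x,y)=\sum_{i\ne j}\{u_{ij}(z,x,y)-u_{ij}(z^{ij},x,y)\},
\end{equation}
where $u_{ij}$ is bounded, Borel and free of $y_i$ and $y_j$. Moreover, each coordinate of $\Pi_N\xi$ lies in the closed span of the swap statistics in $L^2(E_N)$.
\end{lemma}

\begin{proof}
For $R\subset\{1,\dots,N\}$, let $y^R$ be $y$ with the entries outside $R$ set to zero. Define
\[
h_S(z,x,y)=\sum_{R\subset S}(-1)^{|S\setminus R|}h(z,x,y^R).
\]
Then $h=\sum_Sh_S$. The term $h_S$ depends on $y$ only through $y_S$, and it vanishes if $y_i=0$ for some $i\in S$.

Fix an allocation, $S$, $x$, $y$ and $b\in\{1,\dots,Q\}^S$. For $R\subset S$, apply the null property to the potential outcomes $Y_i(q)=y_iI(i\in R,\,q=b_i)$, and take the alternating sum over $R$. The result is the sum over assignments $z$ of $h_S$, evaluated at the outcomes $y_iI(z_i=b_i)$, $i\in S$. Terms with $z_S\ne b$ vanish, so
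\[
\sum_{z:\,z_S=b}h_S(z,x,y)=0,
\]
where $z$ ranges over the given allocation.

These sets of assignments are the connected components of the graph with Laplacian $\mathsf L_Sf(z)=\sum_{i\ne j;\ i,j\notin S}\{f(z)-f(z^{ij})\}$. Hence $h_S$ is orthogonal to the kernel of $\mathsf L_S$, and $h_S=\mathsf L_S\mathsf L_S^+h_S$, where $\mathsf L_S^+$ is the pseudoinverse. Taking $u_{ij}=\sum_{S\not\ni i,j}\mathsf L_S^+h_S$ proves \eqref{eq:rep}.

The law $E_N$, the error $\xi$ and the space of null statistics are invariant under relabeling of the units. Therefore $\Pi_N\xi$ is invariant and is a limit of symmetrized null statistics. Symmetrizing \eqref{eq:rep} gives
\[
\sum_{i\ne j}\{u(Z_i,Z_j,X_i,X_j,P_{-ij})-u(Z_j,Z_i,X_i,X_j,P_{-ij})\}
\]
for one bounded Borel function $u$. All the arguments of $u$ here have the same law. In $L^2$ of that law, approximate $u$ by linear combinations of the products $I(z_1=q,z_2=q')a(x_1)a'(x_2)\prod_lPg_l$. Each product contributes zero if $q=q'$, and $N$ times a swap statistic otherwise.
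\end{proof}

Let $h$ be an $\RR^F$-valued finite combination of swap statistics. For finite blocks, put $v_h(\kappa)=N^{-1}\cov(\xi-h)$.

\begin{lemma}\label{lem:cont}
The function $v_h$ extends to infinite blocks, by \eqref{eq:vh} below, so that $V_h(\Lambda')=\int v_h\,d\Lambda'$ is finite and weakly continuous on every set where $m_3(\Lambda')$ is bounded. For $h=0$, this functional is $V_0$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:swap} with $N\ge N_1$, and write $I_q=I(z=q)$. Replacing $P_{-ij}$ by $P$ changes the statistic by at most $2d$ and turns it into
\[
N\{P(I_qa)P(I_{q'}a')-P(I_{q'}a)P(I_qa')\}\prod_lPg_l .
\]
The expression in braces vanishes at $P=\bar P$. Expand this polynomial around $\bar P$. By \eqref{eq:mom} with $k=4$, the terms of order two and higher are bounded in $L^2$, uniformly over blocks. The linear term is $\sum_ik_\kappa(Z_i,X_i)$, where
\begin{equation}\label{eq:k}
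k_\kappa(z,x)=\{e_{q'}I(z=q)-e_qI(z=q')\}\{a(x)\nu a'-a'(x)\nu a\}\prod_l\bar Pg_l .
\end{equation}
Extend $k_\kappa$ linearly to combinations $h$. It is bounded and continuous in $(\kappa,x)$, and $\sum_ze_zk_\kappa(z,x)=0$. For $N=\infty$, define
\begin{equation}\label{eq:vh}
v_h(\kappa)=\sum_ze_z\cov_\nu\{B_zY-k_\kappa(z,X)\}.
\end{equation}

Now clip the outcomes at $\pm R$ in $\xi$ and $B_zY$, leaving $h$ and $k_\kappa$ unchanged. The resulting $v_h$ is bounded, and it is continuous at infinite blocks by the expansion and \eqref{eq:var}. It is continuous at a finite block because nearby blocks have the same $(N,e)$ and, after relabeling, nearby units. By \eqref{eq:var} and the Cauchy--Schwarz inequality, clipping changes $V_h(\Lambda')$ by $O(R^{-1/2})$, uniformly when $m_3(\Lambda')$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
By Lemma~\ref{lem:cont}, the limit equals $V_h(\Lambda)$. We must find $h$ with
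\begin{equation}\label{eq:dense}
V_h(\Lambda)\le V^*(\Lambda)+\e I .
\end{equation}
The function $\mu_q(P,x)$ has a jointly Borel version, obtained as the limit of conditional means on dyadic cubes. Also $e$ is a function of $P$. Hence there are finite combinations $\phi_q(P,x)$ of products $a(x)\prod_lPg_l$ that make $\int_{N=\infty}\nu(e_q\phi_q-\mu_q)^2d\Lambda$ arbitrarily small.

Take $a'=1$ in \eqref{eq:k} and sum over $q'\ne q$. The first factor becomes $I(z=q)-e_q$. Thus some combination $h_\infty$ has
\[
k_\kappa(z,x)=\sum_qD_q\{I(z=q)-e_q\}\{\phi_q(P,x)-\nu\phi_q(P,\cdot)\}
\]
on infinite blocks. There, $v_{h_\infty}=\Omega[e,\cov_\nu\{Y-(e_q\phi_q)_q\}]$. Its integral is arbitrarily close to the second term of \eqref{eq:V}.

Next choose $N_1$ so that $\int_{N_1\le N<\infty}v_{h_\infty}d\Lambda$ is small. For each $j<N_1$ with $w_j>0$, Lemma~\ref{lem:rep} gives a combination $h_j$ close to $\Pi_j\xi$. Then
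\[
h=I(N\ge N_1)h_\infty+\sum_{j<N_1,\ w_j>0}I(N=j)h_j
\]
is a combination of swap statistics and satisfies \eqref{eq:dense}.
\end{proof}

\section{Proof of Theorem~\ref{t2}}

\emph{Step 1: the pieces.} The assignment and the split together place the units of a block uniformly into piece-by-arm cells of prescribed sizes. Hence each piece is a simple random sample of its block. Given the pieces, the assignment is a randomized block design with the pieces as blocks.

Since $\min_qn_{[m]q}<2J_mr$, each piece has size at most $2r/\underline e+Q$. Its propensity scores are at least $\underline e/4$ and are within $C/r$ of those of its block. Let $\widetilde\Lambda_n$ be the size-weighted distribution of the pieces. Sample covariances are unbiased under simple random sampling, so
\begin{equation}\label{eq:split}
EV_0(\widetilde\Lambda_n)=V_0(\Lambda_n)+O(1/r).
\end{equation}

A piece $s$ of a block $m$ that is actually split has at least $r$ units. Cover a compact set $\mathcal C$ by finitely many sets of diameter $\e$. This gives
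\[
E\beta(\nu_s,\nu_{[m]})\le C\{\e+\nu_{[m]}(\mathcal C^c)\}+C_{\mathcal C,\e}\,r^{-1/2}.
\]
Under Condition~\ref{c2} the measures $\sum_m\pi_{[m]}\nu_{[m]}$ are tight. Averaging over pieces therefore shows that $\widetilde\Lambda_n\to\Lambda$ in probability.

Given the pieces and the folds, $\widehat\Gamma_{3-k(s)}$ is independent of $H_s$, which has mean zero. This proves (a).

\emph{Step 2: an oracle.} In Steps 2 and 3 we condition on the pieces. Put
\[
A=n^{-1}\sum_sEH_sH_s^\T,\qquad U=n^{-1}\sum_sEH_sT_s^\T,\qquad \Gamma=(A+I/r)^{-1}U.
\]
For a fixed matrix $\Gamma_0$, the covariance of $n^{-1/2}\sum_s(\xi_s-\Gamma_0^\T H_s)$ is
\[
\mathcal V(\Gamma_0)=V_0(\widetilde\Lambda_n)-\Gamma_0^\T U-U^\T\Gamma_0+\Gamma_0^\T A\Gamma_0 .
\]
Let $V_n=\mathcal V(\Gamma)$. Completing the square gives
\begin{equation}\label{eq:oracle}
V_n+\Gamma^\T\Gamma/r\le\mathcal V(\Gamma_0)+\Gamma_0^\T\Gamma_0/r\qquad\text{for all }\Gamma_0 .
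\end{equation}
Taking $\Gamma_0=0$ yields $V_n\le V_0(\widetilde\Lambda_n)\le CI$ and $\|\Gamma\|^2\le Cr$.

\emph{Step 3: estimation error.} We have the deterministic bounds
\[
\|H_s\|^2\le rn_s^2\le Cr^3,\qquad \sum_srn_s^2\le Cr^2n,\qquad \sum_s\|T_s\|^2\le Crn .
\]
The matrices $\widehat A_k$ and $\widehat U_k$ are sums of independent terms and have means $A$ and $U$. Hence
\begin{equation}\label{eq:AU}
E\|\widehat A_k-A\|^2\le Cr^5/n,\qquad E\|\widehat U_k-U\|^2\le Cr^4/n .
\end{equation}
From $\widehat\Gamma_k-\Gamma=(\widehat A_k+I/r)^{-1}\{\widehat U_k-U-(\widehat A_k-A)\Gamma\}$, we get $E\|\widehat\Gamma_k-\Gamma\|^2\le Cr^8/n$.

Write $\sqrt n(\widehat\tau_\eff-\tau)=S_n+R_n$, where $S_n=n^{-1/2}\sum_s(\xi_s-\Gamma^\T H_s)$. The part of $R_n$ from one fold is a sum of independent centered terms, given the folds and the other fold's assignments. Therefore
\begin{equation}\label{eq:rem}
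E\|R_n\|^2\le Cr^{10}/n\le C/r .
\end{equation}
By \eqref{eq:mom} and Condition~\ref{c1},
\begin{equation}\label{eq:lyap}
n^{-2}\sum_sE\|\xi_s-\Gamma^\T H_s\|^4\le C(r+r^7)/n\le C/r^4 .
\end{equation}
Lyapunov's CLT, applied along subsequences on which $V_n$ converges, gives the uniform normal approximation. Together with \eqref{eq:split} and \eqref{eq:rem}, this proves (b).

\emph{Step 4: efficiency.} Take $h$ as in \eqref{eq:dense}. For large $n$, it equals $\Gamma_0^\T H$ for a matrix $\Gamma_0$ of fixed norm. By \eqref{eq:oracle}, Lemma~\ref{lem:cont} and Step 1,
\[
V_n\le V_h(\widetilde\Lambda_n)+O(1/r)I\le V^*(\Lambda)+\{\e+o_p(1)\}I .
\]
Since $\e$ is arbitrary and $V_n$ is bounded, the two covariance statements in (c) follow.

By \eqref{eq:rem} and \eqref{eq:lyap}, $\|S_n+R_n\|^2$ is uniformly integrable. The normal approximation and Anderson's lemma then bound the limit superior of the risk by $E\ell\{\cN(0,V^*(\Lambda))\}$. This holds along every sequence or subsequence of experiments in $\cU_n(\delta_n)$ with $\delta_n\to0$, because such sequences satisfy both conditions with the same $\Lambda$. The upper bound in (c) follows, and Theorem~\ref{t1} gives equality. \qed

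\section{Proof of Theorem~\ref{t1}}

We prove a lower bound that also covers intervals. Let $\mathcal L$ be a uniformly bounded, uniformly Lipschitz family of nonnegative functions on $\RR^F$ that is closed under translations. A \emph{rule} selects $\widehat L\in\mathcal L$ from the data. Put
\[
\mathcal R(V)=\inf_{L\in\mathcal L}EL\{\cN(0,V)\}.
\]
This function is uniformly continuous. It is increasing in $V$ because $\mathcal L$ is closed under translations.

\subsection{A finite model}

Consider finitely many labels $t$. Each has a weight $\rho_t>0$, a strictly positive law $K_t$ on a finite set of values $w$, and a strictly positive law $e_t$ on a finite set of assignments $z$. Assignment $z$ reveals $O=(z,w(z))$, for a given map $w\mapsto w(z)$. Write $\langle f\rangle=\sum_t\rho_tEf(t,W,Z)$, with $W\sim K_t$ and $Z\sim e_t$ independent.

Let $s(t,w)\in\RR^F$ be a target, and let $T(t,O)$ satisfy $E(T\mid t,W)=s$. Let $h$ be the projection of $T$ on the functions of $(t,O)$ that have conditional mean zero given $(t,W)$. Put $V^\circ=\langle(T-h-s)^{\otimes2}\rangle$.

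For each $n$, there are cells $j$ with fixed labels $t_j$ and assignments $z_j$, such that $n^{-1}\#\{j:t_j=t,z_j=z\}\to\rho_te_t(z)$. The data are the observations $O_j$ of all cells.

\begin{lemma}\label{lem:finite}
For every $\eta>0$ there is a prior on a bounded set of functions $\theta(t,w)$, not depending on $n$ or the $z_j$, with the following property. If, given $\theta$, the $W_j$ are independent with laws $\{1+n^{-1/2}\theta(t_j,\cdot)\}K_{t_j}$, then
\[
\liminf_n\ \inf_{\widehat L}E\,\widehat L\Big\{n^{-1/2}\sum_js(t_j,W_j)\Big\}\ge\mathcal R(V^\circ)-\eta .
\]
\end{lemma}

\begin{proof}
For functions $\theta$ of $(t,W)$, let $\mathsf A\theta=E(\theta\mid t,O)$, and let $\Theta=\{\theta:E(\theta\mid t)=0\}$. Choose $\theta_1,\dots,\theta_J\in\Theta$ such that the entries of $\phi=(\mathsf A\theta_1,\dots,\mathsf A\theta_J)^\T$ are an orthonormal basis of $\mathsf A\Theta$.

The space on which $T$ was projected is the orthogonal complement of the range of $\mathsf A$ among functions of $(t,O)$. Thus the coordinates of $T-h-\mathsf As$ lie in that range. They have mean zero given $t$, so $T-h-\mathsf As=\Psi\phi$ for a matrix $\Psi$. Put $\zeta=s-\mathsf As$ and $\Sigma_\zeta=\langle\zeta^{\otimes2}\rangle$. For $u\in\RR^J$, put $\theta_u=\sum_ku_k\theta_k$. Since $\zeta$ is orthogonal to all functions of $(t,O)$, and $E(T-h\mid t,W)=s$,
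\[
V^\circ=\Psi\Psi^\T+\Sigma_\zeta,\qquad
\langle\zeta\theta_u\rangle=\langle(T-h-\mathsf As)\theta_u\rangle=\Psi u .
\]

The likelihood ratio of the data under $\theta_u$ against $\theta=0$ is $\prod_j(1+n^{-1/2}u^\T\phi_j)$, where $\phi_j=\phi(t_j,O_j)$. Under $\theta=0$, each $\phi_j$ is centered and $\Delta_n=n^{-1/2}\sum_j\phi_j$ converges in law to $\cN(0,I)$. By Taylor expansion, the likelihood ratio differs from $\exp(u^\T\Delta_n-\|u\|^2/2)$ by $o_p(1)$. Both have bounded second moments, so the difference also tends to zero in $L^1$.

The target is a function of the data plus $n^{-1/2}\sum_j\zeta_j$. The function of the data can be absorbed into $\widehat L$ by translation. Under $\theta_u$, given the data, the $\zeta_j$ are independent and bounded. Their conditional means are $n^{-1/2}E(\zeta\theta_u\mid t_j,O_j)+O(1/n)$, and their conditional covariances are $E(\zeta^{\otimes2}\mid t_j,O_j)+O(n^{-1/2})$. By the law of large numbers and Lindeberg's CLT, the conditional law of $n^{-1/2}\sum_j\zeta_j$ converges to $\cN(\Psi u,\Sigma_\zeta)$ in $\beta$, in probability.

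For a compactly supported prior $\pi$ on $u$, the Bayes risk is therefore at least $E_0\varrho(\Delta_n)-o(1)$, where
\[
\varrho(x)=\inf_{L\in\mathcal L}\int EL\{\cN(\Psi u,\Sigma_\zeta)\}\exp(u^\T x-\|u\|^2/2)\,d\pi(u).
\]
This function is continuous and nonnegative, so the limit inferior is at least $E\varrho\{\cN(0,I)\}$. The latter is the Bayes risk when one observes $\cN(u,I)$ and the target is an independent $\cN(\Psi u,\Sigma_\zeta)$ variable.

For $\pi=\cN(0,bI)$, the posterior is Gaussian and this Bayes risk equals $\mathcal R\{b(1+b)^{-1}\Psi\Psi^\T+\Sigma_\zeta\}$. Take $b$ large, and then condition $\pi$ on a large ball. Since $\mathcal L$ is bounded, the conditioning changes the Bayes risk by arbitrarily little.
\end{proof}

\subsection{Reduction to the finite model}

\begin{lemma}\label{lem:lower}
Assume Conditions~\ref{c1} and \ref{c2}, and let $\Lambda'\sim\Lambda$ and $\delta>0$. Every sequence of rules satisfies
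\[
\liminf_n\sup_{\cU_n^\obs(\delta)}E\widehat L(\sqrt n\tau)\ge\mathcal R\{V^*(\Lambda')\}.
\]
If $\Lambda'=\Lambda$, the same holds with $\cU_n(\delta)$.
\end{lemma}

\begin{proof}
We keep the actual design and covariates and draw new outcomes. Fix a small $\e>0$. Below, $C$ does not depend on $\e$.

\emph{Step 1: rounding.} Let $[\cdot]$ round each coordinate toward zero to a finite symmetric grid that contains zero. We use the same brackets for rounded distributions. Choose the grid so that, under $\int\nu\,d\Lambda$, no nonzero grid point is an atom of a coordinate, and
\[
E(\|X-[X]\|\wedge1)\le\e,\qquad E\|Y-[Y]\|^2\le\e^2 .
\]
The same then holds under $\Lambda'$. The map $\kappa\mapsto[\nu]$ is continuous $\Lambda$-almost everywhere.

Rounding strictly shrinks almost every nonzero outcome, so the rounded fourth moment is less than $C_0$. Choose $\e'\in(0,\e)$ so that it remains less than $C_0$ after mixing, with weight $\e'$, with the uniform law on the grid.

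Then choose $N_0$ so large that two properties hold. First, sizes $N_0<N<\infty$ contribute at most $\e I$ to $V^*(\Lambda')$. Second, in any block larger than $N_0$, the empirical distribution of rounded units or rounded observations is within $\e$ of its mean in expected $\ell_1$ distance. This is possible both under independent draws and, by \eqref{eq:mom}, under randomization.

\emph{Step 2: cells.} Each block with $N\le N_0$ is one cell. List its units in lexicographic order of $[X]$. Its label consists of $N$, $e$ and this list of rounded covariates. Its value $w$ is its array of outcomes on the grid. Let $e_t$ be the uniform law on its assignments, let $s=\sum_iDY_i$, and let $T$ be the usual block total. Put $\rho_t=\Lambda'(\text{label}=t)/N$. Let $K_t^0$ be the law of the rounded outcome array under $\Lambda'$ given the label, with ties ordered at random.

In a block with $N>N_0$, each unit is one cell. Partition the range of $(e,[\nu])$ into finitely many sets of $\ell_1$ diameter at most $\e$, with boundaries that are null under $\Lambda$. Call the set containing a block its \emph{type}. A unit is labeled by the type of its actual block and by its own $[X]$.

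To define the laws for these labels, couple $\kappa$, distributed as $\Lambda$ restricted to $N>N_0$, with a block $\kappa'$. If $N<\infty$ or $\Lambda'=\Lambda$, take $\kappa'=\kappa$. Otherwise, draw $\kappa'$ from $\Lambda'$ conditionally on being infinite and having the same $P$ as $\kappa$. Given the pair, draw $(X,Y)\sim\nu'$ and $Z\sim e$ independently, and put $t=(\text{type of }\kappa,[X])$. Let $\rho_t$ be the mass of $t$, let $e_t$ be the law of $Z$ given $t$, and let $K_t^0$ be the law of $[Y]$ given $t$. For these cells, $s=Dw$ and $T=D_zw(z)/e_t(z)$.

For both kinds of cell, let $K_t$ be the mixture of $K_t^0$ and the uniform law, with weights $1-\e'$ and $\e'$. Cells with $\rho_t=0$ number $o(n)$ and receive outcomes zero. Draw the others from the prior of Lemma~\ref{lem:finite}, independently of the assignment.

By Condition~\ref{c2}, the null boundaries and \eqref{eq:mom}, the frequencies of $(t,z)$ converge in probability to $\rho_te_t(z)$. Here we use that design and covariates have the same law under $\Lambda$ and $\Lambda'$. Apply Lemma~\ref{lem:finite} conditionally on the assignment, along almost surely convergent subsequences. The Bayes risk for $\sqrt n\tau$ is then at least $\mathcal R(V^\circ)-\eta-o(1)$.

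\emph{Step 3: the new population lies in the neighborhood.} Let $\Lambda_n^\dagger$ be its block distribution. By the law of large numbers and Step 1, $m_4(\Lambda_n^\dagger)\le C_0$ with probability tending to one. After rounding the covariates, the part of $\Lambda_n^\dagger$ on $N\le N_0$ converges in probability to a measure within $C\e$ in total variation of the corresponding rounded part of $\Lambda'$.

Consider a larger block $m$ whose type has positive mass, and let $\nu^0$ be the mean of $[\nu']$ given that type. The covariate marginal of $\nu^0$ is within $\e$ of that of $[\nu_{[m]}]$, and its conditional outcome laws are the $K_t^0$. Hence the rounded empirical distribution of the new block is within $C\e$ of $\nu^0$ in expectation. Since $\nu$ and $\nu'$ have the same $(X,Y(q))$-marginals, those marginals of $\nu^0$ are within $\e$ of the marginals of $[\nu_{[m]}]$. If $\Lambda'=\Lambda$, the whole of $\nu^0$ is within $\e$ of $[\nu_{[m]}]$.

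By the choice of $N_0$, the rounded observed distributions $[P]$ of the new and actual blocks are therefore within $C\e$ in expectation. When $\Lambda'=\Lambda$, so are their rounded full distributions. The rounded actual block distribution converges to the rounded $\Lambda$, and undoing the rounding costs at most $C\e+o(1)$. Consequently,
\[
\limsup_nE\beta(\cO\Lambda_n^\dagger,\cO\Lambda)\le C\e,
\qquad\text{and}\qquad
\limsup_nE\beta(\Lambda_n^\dagger,\Lambda)\le C\e\ \text{ if }\Lambda'=\Lambda .
\]
By Markov's inequality, the new population is outside the required neighborhood with probability at most $C\e/\delta+o(1)$.

\emph{Step 4: the covariance.} Consider the projection $h$ on block cells. Since $K_t$ is strictly positive, $h$ has randomization mean zero for every outcome array on the grid. Evaluate it on the rounded and sorted observations of an arbitrary block, and set it to zero for unused labels. The result $\tilde h$ is a null statistic. Since $K_t\ge(1-\e)K_t^0$, block cells contribute to $V^\circ$ at least
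\[
(1-\e)\sum_{N\le N_0}\frac{w_N}NE_N'\{\xi([Y])-\tilde h\}^{\otimes2},
\]
where $E_N'$ refers to $\Lambda'$. By \eqref{eq:mom}, $\xi([Y])-\xi(Y)$ has norm at most $C\e$ in this weighted $L^2$ space. Apply the triangle inequality in each direction, followed by the definition of $\Pi_N$. The display is then at least the first term of $V^*(\Lambda')$ minus $C\e I$.

For unit cells, $\sum_ze_t(z)h\{t,z,w(z)\}=0$ for all $w$. This forces $h$ to depend only on $(t,z)$. Conditioning on $Z$ shows that these cells contribute at least
\[
\sum_t\rho_t\,\Omega(e_t,\cov_{K_t}W)\ge(1-\e)\sum_t\rho_t\,\Omega\{e_t,\cov([Y]\mid t)\}.
\]
Now $\cov([Y]\mid t)\ge E\{\cov([Y]\mid\kappa,\kappa',X)\mid t\}$, and $\|e_t-e\|\le\e$ within a type. Replace $e_t$ by $e$ and $[Y]$ by $Y$, at cost $C\e I$, and discard the finite blocks. What remains is the second term of $V^*(\Lambda')$. Hence $V^\circ\ge V^*(\Lambda')-C\e I$.

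By Steps 2 and 3, the worst-case risk is at least $\mathcal R(V^\circ)-\eta-C\e/\delta-o(1)$. Let $\eta$ and $\e$ tend to zero.
\end{proof}

To prove Theorem~\ref{t1}, define
\[
\ell_k(x)=\min\big[k,\ \inf_y\max\{\ell(y),k\|x-y\|\}\big].
\]
These are bounded Lipschitz losses that increase to $\ell$. Let $\mathcal L$ be the translates of $\ell_k$. Anderson's lemma gives $\mathcal R(V)=E\ell_k\{\cN(0,V)\}$. Apply Lemma~\ref{lem:lower} with $\Lambda'=\Lambda$, and let $k\to\infty$. \qed

\section{Proof of Theorem~\ref{t3}}

\begin{lemma}\label{lem:compact}
Each map $\Lambda'\mapsto(\cO\Lambda')f_j$ is weakly continuous. If $m_3(\Lambda_k')$ is bounded and $(\cO\Lambda_k')f_j\to(\cO\Lambda)f_j$ for all $j$, then $(\Lambda_k')$ is tight and every limit point $\Lambda'$ satisfies $\Lambda'\sim\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $E\{f_j(1/N,P)-f_j(1/N,\bar P)\}^2\le Cj^2/N$. Thus $\kappa\mapsto E(f_j\mid\kappa)$ is continuous at infinite blocks. It is bounded, and it is continuous at finite blocks as in Lemma~\ref{lem:cont}.

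Under $\int\nu\,d\Lambda_k'$, the mixed moments of $\tanh X$ converge to those of a law on the open cube. The covariates are therefore tight. The moment bound makes the outcomes tight. Finally, the $f_j$ are the monomials in a countable bounded family that separates the points $(1/N,P)$, so their expectations determine $\cO\Lambda'$.
\end{proof}

\emph{Part (a).} Condition on the pieces. The $j$th sum in \eqref{eq:LP} has mean $(\cO\widetilde\Lambda_n)f_j$ and variance at most $Cj^2/n$. The third moment sum has mean $m_3(\widetilde\Lambda_n)$ and variance at most $Cn^{-2}\sum_i\|Y_i\|^6\le Cn^{-1/2}$. By Chebyshev's inequality, $\widetilde\Lambda_n$ is feasible except with probability $O(r^3n^{-1/2})=o(1)$. When it is feasible, $\widehat v\ge c^\T V_0(\widetilde\Lambda_n)c$.

Next, $\widehat G=\widehat\Gamma_1^\T\widehat U_1+\widehat U_1^\T\widehat\Gamma_1-\widehat\Gamma_1^\T\widehat A_1\widehat\Gamma_1$. By \eqref{eq:AU} and $\|\widehat\Gamma_1\|^2=O_p(r)$, it differs from $V_0(\widetilde\Lambda_n)-\mathcal V(\widehat\Gamma_1)$ by $O_p(r^{-2})$. Also,
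\[
\tr\{(\widehat\Gamma_1-\Gamma)^\T A(\widehat\Gamma_1-\Gamma)\}\le Cr^2\|\widehat\Gamma_1-\Gamma\|^2=O_p(1/r).
\]
Since $\mathcal V$ is a second moment and $V_n$ is bounded, the Cauchy--Schwarz inequality gives $\mathcal V(\widehat\Gamma_1)-V_n=O_p(r^{-1/2})$. With $\sigma_n^2=c^\T V_nc$, we conclude that, uniformly,
\begin{equation}\label{eq:sig}
\widehat v-c^\T\widehat Gc=\sigma_n^2+\{\widehat v-c^\T V_0(\widetilde\Lambda_n)c\}+O_p(r^{-1/2}).
\end{equation}
By \eqref{eq:rem} and \eqref{eq:sig}, outside an event of probability $o(1)$, failure to cover implies
\[
|c^\T S_n|>z_\alpha\{\sigma_n+1/(2\log n)\}.
\]
If $\sigma_n\ge(\log n)^{-2}$, then \eqref{eq:lyap} and Lyapunov's CLT bound the probability of this event by $\alpha+o(1)$. Otherwise, Chebyshev's inequality bounds it by $o(1)$.

\emph{Part (c).} Fix $\Lambda'\sim\Lambda$ with $\sigma^2=c^\T V^*(\Lambda')c>0$; if there is none, the claim is trivial. Let $\varphi$ be the standard normal density and $\lambda=\sigma/\varphi(z_\alpha)$. For $\eta>0$, let $\mathcal L$ consist of the functions
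\[
L_{\mathcal I}(x)=\min(|\mathcal I|,\lambda)+\lambda\min\{1,\operatorname{dist}(c^\T x,\mathcal I)/\eta\},
\]
indexed by intervals $\mathcal I$. On $b\ge0$, the function $2b+\lambda\pr\{|\cN(0,\sigma^2)|>b\}$ is minimized at $b=z_\alpha\sigma$. Its minimum is $2z_\alpha\sigma+\lambda\alpha$, which is at most its value $\lambda$ at zero. Among intervals of a given length, the centered one has the largest normal probability. Enlarging $\mathcal I$ by $\eta$ on each side therefore shows that
\[
\mathcal R\{V^*(\Lambda')\}\ge2z_\alpha\sigma+\lambda\alpha-2\eta .
\]
On the other hand, $EL_{\sqrt n\mathcal I_n}(\sqrt n\tau)\le\sqrt nE|\mathcal I_n|+\lambda\alpha+o(1)$ uniformly over $\cU_n^\obs(\delta)$. Apply Lemma~\ref{lem:lower}, let $\eta\to0$, and take the supremum over $\Lambda'$.

\emph{Part (b).} Let $\bar v=\sup_{\Lambda'\sim\Lambda}c^\T V_0(\Lambda')c$. The $j$th sum in \eqref{eq:LP} converges in probability to $(\cO\Lambda)f_j$, and the third moment bound is at most $C+o_p(1)$. Pass to a subsequence on which these statements hold almost surely, and take near-maximizers of the program whenever it is feasible. Lemmas~\ref{lem:compact} and \ref{lem:cont} give $\limsup\widehat v\le\bar v$ on that subsequence. Thus $\widehat v\le\bar v+o_p(1)$.

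By \eqref{eq:sig}, Theorem~\ref{t2}(c) and \eqref{eq:gain},
\[
\widehat v-c^\T\widehat Gc\le c^\T V^*(\Lambda)c+\bar v-c^\T V_0(\Lambda)c+o_p(1)=\bar\sigma^2(\Lambda)+o_p(1).
\]
Since $\widehat G\ge0$, the third moment constraint implies that $E\widehat\sigma^2$ is bounded. Hence $\limsup_nE\widehat\sigma\le\bar\sigma(\Lambda)$.

Finally, take any sequence in $\cU_n^\obs(\delta_n)$ with $\delta_n\to0$. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence that satisfies Condition~\ref{c2} with some limit $\Lambda'\sim\Lambda$, and $\bar\sigma(\Lambda')=\bar\sigma(\Lambda)$. This proves the locally uniform upper bound. Parts (a) and (c) give equality. \qed

\section{Proof of Proposition~\ref{p2}}

Condition on the covariates. Put $\upsilon_i=\gamma_0+X_i^\T\gamma+\epsilon_i$ and $\Sigma=\cov(\upsilon)$. The vector $1$ is an eigenvector of $\Sigma$. On its orthogonal complement, the eigenvalues are $\sigma^2+N\omega^2$ with multiplicity $p$ and $\sigma^2$ with multiplicity $N-1-p$. Let $\mathsf M=\Sigma^{-1}(I-11^\T/N)$ and $\lambda=(N-1)/\tr\mathsf M$. The matrix $\mathsf M$ has zero row sums and a constant diagonal.

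Put $G_i=D_{Z_i}/e_{Z_i}$. Then $\sum_iG_i=0$ and $EG_i^{\otimes2}=\Omega_0$, and $E(G_i\mid Z_j)=-G_j/(N-1)$ for $i\ne j$. Under $\Lambda$ we have $\xi=\sum_iG_i\upsilon_i$, which gives the formula for $V_0$.

With $t=(t_1,\dots,t_Q)^\T$, define
\[
T^*=NDt+\lambda\sum_{i,j}G_i\mathsf M_{ij}(Y_j^\obs-t_{Z_j}).
\]
Since $E(\lambda\sum_iG_i\mathsf M_{ij}\mid Z_j)=G_j$, this statistic is unbiased for $\sum_iDY_i$ whatever the potential outcomes. Clipping the outcomes shows that $T-T^*$ is an $L^2$ limit of null statistics.

Under $\Lambda$, the error of $T^*$ is $\xi^*=\lambda\sum_iG_i(\mathsf M\upsilon)_i$. Its values at $Z$ and $Z^{ij}$ differ by
\[
\lambda(G_i-G_j)\{(\Sigma^{-1}\upsilon)_i-(\Sigma^{-1}\upsilon)_j\}.
\]
The last factor is centered and independent of $Z$ and $(\upsilon_k)_{k\ne i,j}$. By \eqref{eq:rep}, $\xi^*$ is therefore orthogonal to every null statistic, so $\xi^*=\xi-\Pi_N\xi$. Using $\mathsf M\Sigma\mathsf M=\mathsf M$,
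\[
V^*=\frac{\lambda^2}N\sum_{i,j}\mathsf M_{ij}EG_iG_j^\T=\frac{\lambda^2\tr\mathsf M}{N-1}\,\Omega_0=\lambda\Omega_0 .
\]

For $\Lambda'\sim\Lambda$, we have $NV_0(\Lambda')=\cov(T)-\cov(\sum_iDY_i)$ under $E_N'$. The first term is determined by $\cO\Lambda$, and the second vanishes under $\Lambda$. By \eqref{eq:gain}, $\Lambda$ attains the supremum that defines $\bar\sigma^2$. \qed

\begin{thebibliography}{99}\small
\bibitem[Alene et al.(2025)]{Alene2025} Alene, M., Vansteelandt, S. and Van Lancker, K. (2025). Robust covariate adjustment in multi-center randomized trials. arXiv:2504.12760.
\bibitem[Armstrong(2022)]{Armstrong2022} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Aronow et al.(2014)]{AGL} Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.} 42, 850--871.
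\bibitem[Aronow and Middleton(2013)]{AM2013} Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{J. Causal Inference} 1, 135--154.
\bibitem[Bai et al.(2026)]{Bai2026} Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
\bibitem[Bai et al.(2023)]{Bai2023} Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\bibitem[Fisher(1935)]{Fisher1935} Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
\bibitem[Fogarty(2018)]{Fogarty2018} Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{J. R. Stat. Soc. B} 80, 1035--1056.
\bibitem[Gao et al.(2024)]{Gao2024} Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.
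\bibitem[Godambe and Joshi(1965)]{GJ1965} Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36, 1707--1722.
\bibitem[Hahn(1998)]{Hahn1998} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\bibitem[Hoeffding(1951)]{H1951} Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.
\bibitem[Hoeffding(1963)]{H1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Hull(2026)]{Hull2026} Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
\bibitem[Lin(2013)]{Lin2013} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
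\bibitem[Liu et al.(2021)]{LRY} Liu, H., Ren, J. and Yang, Y. (2021). Randomization-based joint central limit theorem and efficient covariate adjustment in randomized block $2^K$ factorial experiments. arXiv:2103.04050.
\bibitem[Liu and Yang(2020)]{LiuYang2020} Liu, H. and Yang, Y. (2020). Regression-adjusted average treatment effect estimates in stratified randomized experiments. \emph{Biometrika} 107, 935--948.
\bibitem[Lu et al.(2025)]{Lu2025} Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv preprint.
\bibitem[Park and Kang(2021)]{ParkKang2021} Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv preprint.
\bibitem[Robbins(1951)]{Robbins1951} Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}, 131--149.
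\bibitem[Robins et al.(1994)]{RRZ1994} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem[Spiess(2018)]{Spiess2018} Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.
\bibitem[Sudijono et al.(2026)]{Sudijono2026} Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wu and Gagnon-Bartsch(2018)]{WuGB2018} Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42, 458--488.
\bibitem[Yates(1937)]{Yates1937} Yates, F. (1937). \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science.
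\bibitem[Yu et al.(2024)]{Yu2024} Yu, H., Zhu, K. and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.
\end{thebibliography}
\end{document}
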